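\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{One convergent least-squares projection scheme\\ for any finite family of bounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares projection method may diverge, and the known convergent schemes fit the trial spaces to the operator. We prove that any $k$ bounded operators defined on one separable complex Hilbert space admit a common increasing sequence of trial spaces on which the method converges for each of them. The operators need not commute, be compact, have closed range or have finite-dimensional kernel. The error constant, and the distance of the offset angles from $\pi/2$, are controlled by $k$ alone (Theorem \ref{T1}). For compact operators with finite-dimensional kernels, a common convergent scheme exists for every countable family. We also construct a norm-continuous family of compact injective operators whose subfamilies have a common convergent scheme only when they are countable. This family shows that the constant for $k$ operators is at least $\sqrt k$ (Theorem \ref{T2}).
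\end{abstract}

\section{Introduction}

This paper concerns the choice of trial spaces in the least-squares projection method. Throughout, $X$ is a separable infinite-dimensional complex Hilbert space. Subspaces are closed, projections are orthogonal, and $P_V$ is the projection onto $V$. For a bounded operator $T$ from $X$ into a Hilbert space, $\N(T)$, $\R(T)$ and $T^\dagger$ are its kernel, range and Moore--Penrose inverse.

Let $X_n$ be finite-dimensional subspaces with $P_{X_n}\to I$ strongly, and put $T_n:=TP_{X_n}$. Following Du and Du \cite{DD}, we call this an LPA (least-squares projection approximation) for $T$. It is \emph{convergent} if $T_n^\dagger y\to T^\dagger y$ for every $y\in\mathcal D(T^\dagger)$. Seidman \cite{Se} showed that convergence can fail, and Spies and Temperini \cite{ST} showed that the divergence can be arbitrarily fast. Convergence is equivalent to
\begin{equation}\label{stab}
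\sup_n\|T_n^\dagger T\|<\infty;
\end{equation}
see \cite{Du,DD}. Du and Du isolated two geometric consequences of \eqref{stab}. The first is \emph{kernel approximability}: $\dist(x,\N(T)\cap X_n)\to0$ for $x\in\N(T)$. The second is $\sup_n\theta_n(T)<\pi/2$, where the \emph{offset angle} $\theta_n(T)$ is the largest canonical angle between $T^\dagger T(X_n)$ and $T^*T(X_n)$. Together they imply \eqref{stab} if $\dim\N(T)<\infty$. By the formulas in \cite[Sections 2 and 3]{DD}, a bound $\|T_n^\dagger T\|\le C$ with $C\ge1$ gives
\begin{equation}\label{conseq}
\cos\theta_n(T)\ge 1/C,\qquad \|T_n^\dagger y-T^\dagger y\|\le C\dist(T^\dagger y,X_n)\quad(y\in\mathcal D(T^\dagger)),
\end{equation}
and $\cos\theta_n(T)=1/\|T_n^\dagger T\|$ when $T$ is injective and $X_n\neq\{0\}$. Kindermann \cite{Ki} gave angle conditions equivalent to \eqref{stab} for arbitrary kernels.

These criteria test a given sequence $\{X_n\}$. The motivation in \cite{DD} was to find one. The standard recipes use the singular vectors of $T$, or Natterer's approximation and inverse inequalities in a Hilbert scale adapted to $T$ \cite{Na,Ki}. We ask whether unrelated operators can make incompatible demands on the trial spaces. Adding to $X_n$ the vectors needed by one operator may destroy \eqref{stab} for another (Example \ref{E1}), and repairing the damage may destroy it for the first. We know of no earlier result that covers two arbitrary bounded operators. Our answers are as follows.

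\begin{itemize}
\item Finitely many bounded operators are always compatible, with a bound in \eqref{stab} that depends only on their number.
\item Countably many compact operators with finite-dimensional kernels are always compatible.
\item There is a continuous family of compact injective operators in which no uncountable subfamily is compatible. The obstruction is an inequality between offset angles.
\end{itemize}

In the precise statements, the operators are defined on $X$ and may take values in different Hilbert spaces.

\begin{theorem}\label{T1}
For each $k$ there is a constant $C_k$ with the following property. For any bounded operators $T^{(1)},\dots,T^{(k)}$ there are finite-dimensional subspaces $X_1\subseteq X_2\subseteq\cdots$ with dense union such that
\[
\|(T^{(i)}P_{X_n})^\dagger T^{(i)}\|\le C_k\qquad(1\le i\le k,\ n\ge1).
\]
Thus, for every $T^{(i)}$, this LPA is convergent, has kernel approximability, and satisfies \eqref{conseq} with $C=C_k$.
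\end{theorem}

\begin{theorem}\label{T2}
{\rm(a)} Every countable family of compact operators with finite-dimensional kernels has a common convergent LPA with increasing trial spaces.

{\rm(b)} There is a norm-continuous family $\{T^{(t)}\}_{0\le t<1}$ of compact injective operators on $X$ such that every sequence of finite-dimensional subspaces with $\dim X_n\to\infty$ satisfies
\begin{equation}\label{budget}
\sum_{0\le t<1}\ \liminf_{n\to\infty}\cos^2\theta_n(T^{(t)})\le1.
\end{equation}
Hence a subfamily has a common convergent LPA if and only if it is countable, and $C_k\ge\sqrt k$ in Theorem \ref{T1}.
\end{theorem}

\begin{remark}
Theorem \ref{T1} is proved by way of infinite-dimensional trial spaces. We construct a path of projections in the Calkin algebra that crosses the spectral levels of all $k$ operators. A stable trial space can be carried along such a path, with a constant that does not depend on the length of the path. When the path reaches $0$, the space is finite-dimensional. The only deep result used is Voiculescu's theorem \cite{Vo}.
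\end{remark}

Sections 2 and 3 contain the proofs of the two theorems. Examples follow in Section 4, and Section 5 gives the conclusions.

\section{Proof of Theorem \ref{T1}}

We begin with some Hilbert space geometry. For a subspace $V$, a projection $E$ and $0<c\le1$, write
\[
V\prec_cE\ \text{ if }\ \|Ey\|\ge c\|y\|\ \text{ for all }y\in V,
\qquad
V\succ_cE\ \text{ if }\ V^\perp\prec_cI-E.
\]
We call $c$ the \emph{margin}, and omit it when only its positivity matters. The relation $\prec_c$ persists if $V$ decreases or $E$ increases. The relation $\succ_c$ persists if $V$ increases or $E$ decreases. Moving $P_V$ or $E$ by $\varepsilon$ in norm lowers either margin by at most $2\varepsilon$.

\begin{lemma}\label{L1}
{\rm(a)} $V\succ_cE$ if and only if $\|P_Vx\|\ge c\|x\|$ on $\R(E)$, and then $EV=\R(E)$. If $V\prec_cE$ and $EV=\R(E)$, then $V\succ_cE$.

{\rm(b)} If $V\subseteq V'$, $E\le E'$, $V'\prec E$ and $V\succ E'$, then $V=V'$ and $E=E'$.

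{\rm(c)} Let $V\prec_cE$, and let $Q\le E$ be a projection with $QV=\{0\}$. If $L\subseteq V^\perp$ and $L\prec_\delta Q$, then $V\oplus L\prec_{c\delta/3}E$.
\end{lemma}

\begin{proof}
(a) Both conditions say that $\|E(I-P_V)\|\le\sqrt{1-c^2}$. The remaining assertions follow because $P_V:\R(E)\to V$ is the adjoint of $E:V\to\R(E)$.

(b) $E'$ is injective on $V'$ and maps $V$ onto $\R(E')$, so $V=V'$. If $y\in V$ and $E'y\in\R(E'-E)$, then $Ey=0$, so $y=0$. Hence $E=E'$.

(c) For $y\in V$ and $l\in L$, put $s=\|E(y+l)\|$. Then $\delta\|l\|\le\|Q(y+l)\|\le s$ and $c\|y\|\le s+\|l\|$.
\end{proof}

Let $A\ge0$ be bounded. We call $V$ \emph{$C$-stable for $A$} if
\begin{equation}\label{defstable}
\|Ay\|\le C\|P_VAy\|\qquad(y\in V).
\end{equation}
This is the condition of Vainikko and H\"amarik; see \cite[Theorems 3 and 18]{Ki}. A pair $(E',E)$ of projections commuting with $A$ is \emph{admissible for $A$} if
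\[
\lambda E\le A\quad\text{and}\quad A(I-E')\le2\lambda I\qquad\text{for some }\lambda>0.
\]

\begin{lemma}\label{L2}
{\rm(a)} If $V$ is $C$-stable for $A$, then for every $x$ there is $y\in V$ with $A(x-y)\perp V$ and $\|y\|\le C\|x\|$. If moreover $A=T^*T$ and $\dim V<\infty$, then $\|(TP_V)^\dagger T\|\le C$.

{\rm(b)} Let $(E',E)$ be admissible and let $K$ be a subspace of $V\cap\N(A)$. If $V\ominus K\prec_cE$ and $V\succ_cE'$, then $V$ is $4c^{-2}$-stable.

{\rm(c)} If $V\succ_cP_{\N(A)^\perp}$, then $V$ is $c^{-1}$-stable.
\end{lemma}

\begin{proof}
(a) The functional $P_VAz\mapsto\langle Az,x\rangle$, $z\in V$, is well defined and has norm at most $C\|x\|$. Represent it by $y\in V$. For $A=T^*T$, the relation $A(x-y)\perp V$ is the normal equation, whose solution of least norm is $(TP_V)^\dagger Tx$.

(b) Scale $A$ so that $\lambda=1$. Let $y\in V\ominus K$, $p=P_VAy$ and $d=Ay-p$. From $c^2\|y\|^2\le\langle Ay,y\rangle=\langle p,y\rangle$ we get $\langle Ay,y\rangle\le c^{-2}\|p\|^2$. Also $\|(I-E')Ay\|^2\le2\langle Ay,y\rangle$. Since $d\perp V$,
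\[
c\|d\|\le\|(I-E')d\|\le(\sqrt2\,c^{-1}+1)\|p\|.
\]

(c) Apply Lemma \ref{L1}(a) to $Ay\in\N(A)^\perp$.
\end{proof}

The next lemma uses the classical description of two subspaces \cite{Ha}.

\begin{lemma}\label{L3}
Let $V$ be a subspace and $E$ a projection in a separable Hilbert space, and let $0<\delta<1$. Assume one of the following.

{\rm(i)} $\dim V=\dim\R(E)<\infty$.

{\rm(ii)} No finite-codimensional subspace of $V$ is $\prec_\delta E$, and no finite-dimensional extension of $V$ is $\succ_\delta E$.

\noindent Then there is a subspace $V'$ with $\|P_{V'}-P_V\|\le2\delta$, $V'\prec_\delta E$ and $V'\succ_\delta E$.
\end{lemma}

\begin{proof}
Put $P=P_V$. The operator
\[
(P+E-I)^2=PEP+(I-P)(I-E)(I-P)
\]
commutes with $P$ and $E$. Let $H_0$ be its spectral subspace for $[0,\delta^2)$. On $H_0^\perp$ both required relations already hold. On $H_0$ we have $\|P-(I-E)\|\le\delta<1$, so
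\[
\dim PH_0=\dim(I-E)H_0,\qquad\dim(I-P)H_0=\dim EH_0.
\]
In case (i), $P$ and $E$ have equal rank on $H_0^\perp$, and hence on $H_0$. In case (ii), both $PH_0$ and $(I-P)H_0$ are infinite-dimensional. In either case there is a unitary $U:(I-E)H_0\to EH_0$. Replace the summand $PH_0$ of $V$ by
\[
\{\sqrt{1-\delta^2}\,x+\delta Ux:\ x\in(I-E)H_0\}.
\]
In $H_0$ this subspace satisfies both relations, and its projection is within $\delta$ of $I-E$.
\end{proof}

Iterating case (i) gives a crude analogue, for subspaces, of the complex plank theorem of Ball \cite{Ba,OM}. We use it for compact parts of operators.

\begin{lemma}\label{L4}
Let $V\subseteq X$ with $\dim V^\perp=\infty$. For $1\le j\le k$, let $A_j\ge0$, let $K_j=V\cap\N(A_j)$, and let $E_j$ be the spectral projection of $A_j$ for an interval $(\mu_j,\infty)$ with $\mu_j>0$. Assume that $A_j(I-E_j)$ is compact of infinite rank, that $V\ominus K_j\prec_cE_j$, and that $E_jV$ has finite codimension in $\R(E_j)$.

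Let $L_0\subseteq V^\perp$ be finite-dimensional and $0<\varepsilon\le1$. Then there are finite-dimensional $L_1,L\subseteq V^\perp$ with $L_1\supseteq L_0$ and $\|P_L-P_{L_1}\|\le\varepsilon$, and finite-rank enlargements $\widehat E_j$ of $E_j$, such that $(\widehat E_j,\widehat E_j)$ is admissible for $A_j$ and
\[
(V\ominus K_j)\oplus L\prec_{\gamma_j}\widehat E_j,\qquad V\oplus L\succ_{\gamma_j}\widehat E_j,\qquad\gamma_j:=c\,\varepsilon\,10^{-j}/6.
\]
\end{lemma}

\begin{proof}
Enlarge $E_j$ by eigenvectors for the $m_j\geq1$ largest eigenvalues of $A_j(I-E_j)$. This gives an admissible pair $(\widehat E_j,\widehat E_j)$. The map $\widehat E_j:V\ominus K_j\to\R(\widehat E_j)$ is bounded below. Its cokernel $\R(\widehat E_j)\cap V^\perp$ has dimension $m_j$ plus a constant. Choose the $m_j$ so that all these cokernels have the same dimension $n\ge\dim L_0$, and let $Q_j$ be the projections onto them.

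Choose $L_1\supseteq L_0$ of dimension $n$ in $V^\perp$. Starting from $L_1$, apply Lemma \ref{L3}(i) in $V^\perp$ to $Q_1,\dots,Q_k$ in turn, with $\delta_j=\varepsilon10^{-j}$. The changes after the $j$th have total size at most $2\delta_j/9$. Thus the final space $L$ satisfies $\|P_L-P_{L_1}\|\le\varepsilon$ and $L\prec_{\delta_j/2}Q_j$. Lemma \ref{L1}(c) gives the first relation. By counting codimensions, $\widehat E_j$ maps $(V\ominus K_j)\oplus L$ onto $\R(\widehat E_j)$. Lemma \ref{L1}(a) now gives the second relation.
\end{proof}

\begin{lemma}\label{L5}
For $j=1,2$, let $V_j\perp L_j$ be subspaces of a Hilbert space $H_j$. Let $W:L_1\to L_2$ be unitary, and put
\[
Z:=V_1\oplus V_2\oplus\{(l,Wl):l\in L_1\}\subseteq H_1\oplus H_2.
\]
Let $E=E_1\oplus E_2$ and $E'=E_1'\oplus E_2'$ be projections.

{\rm(a)} If $V_1\prec_cE_1$ and $V_2\oplus L_2\prec_cE_2$, or if the same holds with the indices exchanged, then $Z\prec_{c^2/4}E$.

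{\rm(b)} If $V_1\oplus L_1\succ_cE_1'$ and $V_2\succ_cE_2'$, then $Z\succ_{c^2/4}E'$.

{\rm(c)} Let $(E',E)$ be admissible for $A=A_1\oplus A_2$. Assume the hypotheses of {\rm(b)}, that $V_2\oplus L_2\prec_cE_2$, and that $V_1$ is $C$-stable for $A_1$. Then $Z$ is $C'$-stable for $A$, where $C'$ depends only on $C$ and $c$.
\end{lemma}

\begin{proof}
Write $z\in Z$ as $z=(y_1+l,z_2)$, where $z_2=y_2+Wl$ and $y_j\in V_j$.

(a) With $s=\|Ez\|$, we have $\|l\|\le\|z_2\|\le s/c$ and $c\|y_1\|\le s+\|l\|$. Hence $\|z\|\le4s/c^2$.

(b) Apply (a) to $I-E'$ and
\[
Z^\perp=(V_1\oplus L_1)^\perp\oplus(V_2\oplus L_2)^\perp\oplus\{(l,-Wl):l\in L_1\}.
\]

(c) Scale $A$ so that $\lambda=1$, and put $p=P_ZAz$. By Lemma \ref{L2}(a), there is $y'\in V_1$ with $A_1(l-y')\perp V_1$ and $\|y'\|\le C\|l\|$. Then $z=z'+(y,0)$, where $z'=(l-y',z_2)\in Z$ and $y=y_1+y'\in V_1$. Since $Az'\perp V_1$,
\[
\|A_1y\|\le C\|P_{V_1}A_1y\|\le C\|p\|,\qquad\langle Az',z'\rangle=\langle p,z'\rangle.
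\]
Moreover $\|z'\|\le(C+2)\|z_2\|\le(C+2)c^{-1}\langle Az',z'\rangle^{1/2}$. It follows that $\langle Az',z'\rangle^{1/2}\le(C+2)c^{-1}\|p\|$, and so
\[
\|(I-E')Az\|\le\bigl(C+\sqrt2\,(C+2)c^{-1}\bigr)\|p\|.
\]
Finally, (b) gives $\|Az-p\|\le4c^{-2}\|(I-E')(Az-p)\|$.
\end{proof}

We now pass to the Calkin algebra $\Q$ of $X$. The class of an operator $B$ is $[B]$, and the class of a subspace $V$ is $[P_V]$. Projections in $\Q$ lift to projections, and a projection below $[P_V]$ lifts to one below $P_V$. Any two nonzero projections in $\Q$ are Murray--von Neumann equivalent.

For projections $v,e\in\Q$, let $v\prec_ce$ mean $vev\ge c^2v$, and let $v\succ_ce$ mean $1-v\prec_c1-e$. In a faithful representation of $\Q$ these are the relations used above, so Lemmas \ref{L1} and \ref{L5} apply to them. If $[P_V]\prec_c[E]$, then for every $c'<c$ some finite-codimensional subspace of $V$ is $\prec_{c'}E$. In particular,
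\begin{equation}\label{ess}
\|Ez_n\|\ge c\|z_n\|-o(1)\qquad\text{if }V\ni z_n\rightharpoonup0.
\end{equation}

\begin{lemma}\label{L6}
Let $\mathfrak A$ be a separable unital $C^*$-algebra of operators on $X$ containing the compact operators. Let $\pi$ be a unital representation of $\mathfrak A$ of infinite multiplicity, on a separable space $H$, whose kernel is the compact operators.

{\rm(a)} There are unitaries $U_m:X\to X\oplus H$ such that, for every $B\in\mathfrak A$, the operators $U_mBU_m^*-B\oplus\pi(B)$ are compact and tend to zero in norm. Given a finite-dimensional $D\subseteq X$, one can arrange that $U_mx=(x,0)$ on $D$.

{\rm(b)} There are projections $r_1,r_2\in\Q$ with $r_1+r_2=1$ which commute with $[\mathfrak A]$ and for which both maps $b\mapsto br_j$ are injective on $[\mathfrak A]$.
\end{lemma}

\begin{proof}
The first sentence of (a) is Voiculescu's theorem \cite{Vo}; see also \cite[Section II.5]{Da}. Applying it to rank-one operators shows that, after multiplying each $U_m$ by a unimodular scalar, $U_mx\to(x,0)$ for all $x$. To obtain equality on $D$, compose $U_m$ with unitaries that are finite-rank perturbations of $I$ and tend to $I$. For (b), take $r_1=[U_1^*(I\oplus0)U_1]$ and note that $\pi(B)$ is compact only when it is zero.
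\end{proof}

Such a $\pi$ exists for every $\mathfrak A$. Thus (b) applies to any finite set of elements of $\Q$.

Consider $k$ chains of projections $0=e_{i,0}\le e_{i,1}\le\cdots$ in $\Q$. A \emph{$c$-step of type} $a=(a_1,\dots,a_k)$ is a pair of projections $v\le v'$, $v\ne v'$, such that
\begin{equation}\label{step}
v\succ_ce_{i,a_i-1},\qquad v'\prec_ce_{i,a_i}\qquad(1\le i\le k).
\end{equation}
Every projection between $v$ and $v'$ then satisfies both relations. A \emph{$c$-path} is a finite sequence of projections in which any two consecutive terms form a $c$-step, in either order.

The following argument uses one half of the space as room in which to change the other half, as in Kuiper's theorem \cite{Ku}.

\begin{lemma}\label{L7}
The endpoints of two $c$-steps of the same type can be joined by a $c^2/4$-path all of whose steps have that type.
\end{lemma}

\begin{proof}
Let the steps be $(v,v+g)$ and $(w,w+h)$. Apply Lemma \ref{L6}(b) to these projections and those in \eqref{step}. Since $gr_2\ne0$, there is $s\in\Q$ with $s^*s=r_1$ and $ss^*=gr_2$. For a projection $u\le r_1$, put
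\[
z(u):=u+(vr_2+sus^*)+\tfrac12(1+s)(r_1-u)(1+s^*).
\]
This is the projection onto the span of the ranges of $u$ and $vr_2$ and the graph of $s$ over the range of $r_1$. It has the form of Lemma \ref{L5}, with $V_1,L_1,V_2,L_2$ the ranges of
\[
u,\qquad r_1-u,\qquad vr_2+sus^*,\qquad s(r_1-u)s^*.
\]
Here $V_1\oplus L_1$ is the range of $r_1$, and $V_2\oplus L_2$ is that of $(v+g)r_2$. By Lemma \ref{L5}(a) and (b), every term of
\[
v\ \le\ z(vr_1)\ \ge\ z(0)\ \le\ z(wr_1)\ \ge\ wr_1+vr_2
\]
satisfies both relations in \eqref{step} with margin $c^2/4$. After deleting repetitions, we have a path from $v$ to $wr_1+vr_2$. Exchanging the two steps, and $r_1$ with $r_2$, gives a path from $w$ to the same projection.
\end{proof}

\begin{lemma}\label{L8}
For each $k$ there is $c_k>0$ such that, for any $k$ finite chains running from $0$ to $1$, there is a $c_k$-path from $0$ to $1$.
\end{lemma}

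\begin{proof}
We may assume that the chains are strictly increasing. Call $a$ an \emph{$i$th position} of a projection $v$ if $v\succ e_{i,a-1}$ and $v\prec e_{i,a}$. Call $v$ a \emph{$c$-state} if, for each $i$, it has an $i$th position with margin $c$.

By Lemma \ref{L1}(b), a $c$-state has one $i$th position or two consecutive ones. By Lemma \ref{L1}(a), applied also to complements, each holds with margin $c$. Hence the positions do not change when $v$ moves by less than $c/4$. Let $a^-(v)$ and $a^+(v)$ be the vectors of smallest and largest positions. If $(v,v')$ is a step of type $a$, Lemma \ref{L1}(b) gives $a^+(v)=a^-(v')=a$, and $a^\pm(w)=a$ for every $w$ strictly between $v$ and $v'$.

We first show that steps can be attached to states:
\begin{equation}\label{attach}
\begin{aligned}
&\text{a $c$-state $v\ne1$ is the lower end of a $c/(6k)$-step of type $a^+(v)$;}\\
&\text{a $c$-state $v\ne0$ is the upper end of a $c/(6k)$-step of type $a^-(v)$.}
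\end{aligned}
\end{equation}
By passing to complements, it suffices to prove the first statement. Put $a=a^+(v)$. Lift $e_{i,a_i}$ to $E_i$, and lift $v$ to a subspace $V$ with $V\prec_{c/2}E_i$ for all $i$. The relation $v\succ e_{i,a_i}$ fails, so $\R(E_i)\cap V^\perp$ is infinite-dimensional by Lemma \ref{L1}(a). Choose an orthonormal family $\{x_{i,m}:i\le k,\ m\ge1\}$ with $x_{i,m}\in\R(E_i)\cap V^\perp$. Let $G$ be spanned by the vectors $\sum_ix_{i,m}$, and let $Q_i$ project onto the span of $\{x_{i,m}\}_m$. Then $G\prec_{1/k}Q_i$. By Lemma \ref{L1}(c), $(v,v+[P_G])$ is the required step.

We now use induction on $k$. For $k=0$, the pair $(0,1)$ is a step. Suppose that $v_0=0,\dots,v_m=1$ is a $c$-path for the first $k-1$ chains, and put $\delta=c/10$.

For each $v_s$, let $t\ge1$ be least with $v_s\prec_\delta e_{k,t}$. If $v_s\succ_\delta e_{k,t-1}$, put $u_s=v_s$. Otherwise neither relation with $e_{k,t-1}$ holds with margin $\delta$, and Lemma \ref{L3}(ii) gives $u_s$ within $2\delta$ of $v_s$ for which both hold. In either case $u_s$ is a $\delta$-state for all $k$ chains, and its first $k-1$ sets of positions are those of $v_s$. Also $u_0=0$ and $u_m=1$.

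It remains to join $u_s$ to $u_{s+1}$. Let $a$ be the type of the old step. By \eqref{attach}, these two projections are endpoints of $c'$-steps of types $(a,p)$ and $(a,q)$, where $c'=\delta/(6k)$. We label them so that $p\le q$. If $p=q$, Lemma \ref{L7} applies.

Let $p<q$. Choose $w$ and $w'$ strictly inside the steps of types $(a,p)$ and $(a,q)$. Apply Lemma \ref{L6}(b) to $w$, $w'$ and the chains, and put
\[
w'':=wr_1+w'r_2.
\]
A relation $\prec$ or $\succ$ with a member of a chain holds for $w''$, with a given margin, exactly when it holds for both $w$ and $w'$. Thus $w''$ is a $c'$-state for the first $k-1$ chains, with unique positions $a$. For $p\le t<q$, the relation $w\succ e_{k,t}$ fails, and so does $w'\prec e_{k,t}$. Hence $w''$ satisfies neither. Lemma \ref{L3}(ii) gives a $c'/10$-state $w_t$ with
\[
a^-(w_t)=(a,t),\qquad a^+(w_t)=(a,t+1).
\]
By \eqref{attach}, $w_t$ is a common endpoint of steps of these two types. Lemma \ref{L7} now joins $u_s$ and $u_{s+1}$ through $w_p,\dots,w_{q-1}$. All margins used depend only on $c$ and $k$.
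\end{proof}

We return to operators $0\le A_i\le I$ on $X$. Let $E_{i,a}$ be the spectral projection of $A_i$ for $(2^{-a},1]$, and put $e_{i,a}=[E_{i,a}]$ for $a\ge0$. The pair $(E_{i,a-1},E_{i,a})$ is admissible for $A_i$, with $\lambda=2^{-a}$. Steps and paths for these infinite chains will be called \emph{spectral}.

The next lemma separates the strong limit of a sequence of spaces from its behavior at infinity, a familiar device in the theory of finite sections \cite{BS}. Its constant does not depend on the length of the path.

\begin{lemma}\label{L9}
Let $V$ be $C$-stable for $A_1,\dots,A_k$, and let $F\subseteq V$ be finite-dimensional. If a spectral $c$-path joins $[P_V]$ to $v'$, then there is a subspace $V'\supseteq F$ of class $v'$ which is $(\max\{C,4c^{-2}\}+1)$-stable for every $A_i$.
\end{lemma}

\begin{proof}
Put $M=\max\{C,4c^{-2}\}$ and $v=[P_V]$. It suffices to treat one step and obtain any constant $M'>M$, since the total increase along the path can then be kept below $1$.

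The spaces $K_i=V\cap\N(A_i)$ are finite-dimensional by \eqref{step}. If $v\le v'$, choose $G\subseteq V^\perp$ of class $v'-v$. If $v'\le v$, choose $G\subseteq V\ominus(F+\sum_iK_i)$ of class $v-v'$. Let $G_n$ be spanned by all but the first $n$ vectors of an orthonormal basis of $G$. Put $V_n=V\oplus G_n$ or $V_n=V\ominus G_n$, respectively.

Each $V_n$ has class $v'$ and contains $F$ and all $K_i$, and $P_n:=P_{V_n}\to P_V$ strongly. Moreover $V^-\subseteq V_n\subseteq V^+$, where $V^-$ and $V^+$ are fixed lifts of the lower and upper ends of the step.

Suppose that, along a subsequence, $V_n$ is not $M'$-stable for $A=A_i$. Then there are unit vectors $y_n\in V_n\ominus K_i$ with
\begin{equation}\label{bad}
\|Ay_n\|>M'\|P_nAy_n\|.
\end{equation}
We may assume that $y_n\rightharpoonup y\in V\ominus K_i$. The vectors $z_n=y_n-P_ny\in V_n$ tend weakly to zero. Hence
\begin{align*}
\|Ay_n\|^2&=\|Ay\|^2+\|Az_n\|^2+o(1),\\
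\|P_nAy_n\|^2&=\|P_VAy\|^2+\|P_nAz_n\|^2+o(1).
\end{align*}
The vectors $d_n=(I-P_n)Az_n\in(V^-)^\perp$ also tend weakly to zero. By \eqref{step} and \eqref{ess},
\[
\|E_{i,a_i}z_n\|\ge c\|z_n\|-o(1),\qquad\|(I-E_{i,a_i-1})d_n\|\ge c\|d_n\|-o(1).
\]
These are the two inequalities used in the proof of Lemma \ref{L2}(b). That proof therefore gives $\|Az_n\|\le4c^{-2}\|P_nAz_n\|+o(1)$.

It follows that $\|Ay_n\|^2\le M^2\|P_nAy_n\|^2+o(1)$. With \eqref{bad}, this forces $Ay_n\to0$. Then $y\in K_i$, so $y=0$ and $z_n=y_n$. But now $E_{i,a_i}z_n\to0$ and $\|z_n\|=1$, a contradiction. Thus $V'=V_n$ works for large $n$.
\end{proof}

If all the $A_i$ are invertible, Lemmas \ref{L8} and \ref{L9} carry the $1$-stable space $X$ to a finite-dimensional stable space containing $F$. In general a path from $0$ to $1$ is not spectral. We follow it for as long as it is, and use induction at the place where it stops.

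\begin{proof}[Proof of Theorem \ref{T1}]
Give a positive operator weight $1$ if its range is closed, and weight $2$ otherwise. We prove the following statement by induction on $\omega$.

\begin{quote}
$(*)$ There is a constant $C(\omega)$ such that, for every family $0\le A_i\le I$ of total weight at most $\omega$, every finite-dimensional $F\subseteq X$ lies in a finite-dimensional subspace that is $C(\omega)$-stable for all $A_i$.
\end{quote}

This implies the theorem with $C_k=C(2k)$. Indeed, stability is unaffected by scaling the operator, so we may take $A_i$ to be a positive multiple of $T^{(i)*}T^{(i)}$. Apply $(*)$ recursively, with $F$ spanned by $X_{n-1}$ and the $n$th vector of an orthonormal basis, and use Lemma \ref{L2}(a).

For the empty family, $(*)$ is trivial. Let a nonempty family be given, and put $R_i=P_{\N(A_i)^\perp}$ and $c=\min_{k\le\omega}c_k$. All margins and stability constants below depend only on $\omega$.

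\medskip\noindent\emph{Step 1: the end of the spectral path.}
For each $n$, Lemma \ref{L8} gives a $c$-path from $0$ to $1$ for the chains
\[
0=e_{i,0}\le\dots\le e_{i,n}\le1.
\]
If for some $n$ all entries of all its types are at most $n$, the path is spectral. Then Lemma \ref{L9} with $V=X$ proves $(*)$.

Otherwise, consider the first step whose type $a(n)$ has an entry $n+1$, and let $v_n$ be the projection at which it begins. A spectral $c$-path joins $0$ to $v_n$, so $v_n\prec_ce_{i,n}$ for all $i$. By Lemma \ref{L1}(b), $v_n$ is the lower end of this step. Pass to a subsequence on which each $a_i(n)$ is constant or tends to infinity. At least one tends to infinity. There are two cases.

\emph{Case I: for every $j$ with $a_j(n)\to\infty$, the chain $\{e_{j,a}\}_a$ is eventually equal to a projection $e_j$.} Let $J$ be the set of these $j$. Fix a large $n$, put $v=u=v_n$, and write the step as $(u,u+g)$. For $i\notin J$ it satisfies \eqref{step} for the spectral chain, with $a_i=a_i(n)$. Moreover,
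\begin{equation}\label{both}
v\prec_ce_j\quad\text{and}\quad v\succ_ce_j\qquad(j\in J).
\end{equation}

\emph{Case II: $a_j(n)\to\infty$ for some $j$ whose chain is not eventually constant.} Then $A_j$ has nonclosed range; put $J=\{j\}$. Since $v_n\succ e_{j,a_j(n)-1}$, we have $v_n\ne0$ for large $n$. Thus $v_n$ is an endpoint of a preceding spectral step, whose type we call $b(n)$. As $v_n\prec e_{j,b_j(n)}$, Lemma \ref{L1}(b) shows that $b_j(n)\to\infty$. Pass to a subsequence on which every $b_i(n)$ is nondecreasing, and let $v$ be its first $v_n$. Along this subsequence,
\begin{equation}\label{deep}
v\prec_ce_{i,b_i(n)}\qquad\text{for all }i\text{ and }n.
\end{equation}

\medskip\noindent\emph{Step 2: the induction hypothesis.}
For each $j\in J$, delete $A_j$ if its range is closed, and replace it by $R_j$ otherwise. This lowers the total weight. The path from $0$ to $v$ is still spectral for the new family, with entry $1$ for $R_j$, because $e_{j,a}\le[R_j]$. By induction and Lemma \ref{L9}, there is $V\supseteq F$ of class $v$ which is $M_1$-stable for the new family. Every $K_i:=V\cap\N(A_i)$ is finite-dimensional.

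Let $j\in J$ and let $A_j$ have nonclosed range. With $\gamma=\frac12\min\{c,M_1^{-1}\}$, we claim that
\begin{equation}\label{into}
V\ominus K_j\prec_\gamma E_{j,b}\qquad\text{for all large }b.
\end{equation}
For $y\in V\ominus K_j$, apply Lemma \ref{L2}(a) with $A=R_j$ and $x=R_jy$. The resulting vector differs from $y$ by an element of $K_j$, so $\|y\|\le M_1\|R_jy\|$. Now let $b_m\to\infty$, and let $y_m\in V\ominus K_j$ be unit vectors with $y_m\rightharpoonup y$. Since $E_{j,b_m}\to R_j$ strongly and $v\prec_ce_{j,b}$ for some $b$, \eqref{ess} gives
\begin{align*}
\|E_{j,b_m}y_m\|^2&=\|R_jy\|^2+\|E_{j,b_m}(y_m-y)\|^2+o(1)\\
&\ge M_1^{-2}\|y\|^2+c^2\|y_m-y\|^2-o(1)\ \ge\ 4\gamma^2-o(1).
\end{align*}
This proves \eqref{into}.

\medskip\noindent\emph{Step 3: a subspace $L\subseteq V^\perp$.}
In Case II, put $L=V^\perp$. Choose $n$ so large that \eqref{into} holds with $b=b_j(n)$. Write the preceding step from Step 1 as $(u,u+g)$, and denote its type $b(n)$ by $a$. A spectral $c$-path joins $u$ to $0$.

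In Case I, $V^\perp$ is infinite-dimensional because $g\ne0$. By \eqref{step} and \eqref{both}, there is a finite-dimensional $L_0\subseteq V^\perp$ such that $V\oplus L_0\succ_{c/2}E_{i,a_i-1}$ for $i\notin J$, and $V\oplus L_0\succ_{c/2}R_j$ for those $j\in J$ with closed range. For the other $j\in J$ and large $b$, the operator $A_j(I-E_{j,b})$ is compact of infinite rank. By \eqref{both} and \eqref{into}, Lemma \ref{L4} applies to them. With $\varepsilon=c/8$, it gives a finite-dimensional $L\subseteq V^\perp$ such that
\begin{equation}\label{Lrel}
\begin{array}{ll}
V\oplus L\succ E_{i,a_i-1}&(i\notin J),\\
V\oplus L\succ R_j&(j\in J,\ \text{closed range}),\\
V\oplus L\succ\widehat E_j,\quad(V\ominus K_j)\oplus L\prec\widehat E_j&(j\in J,\ \text{nonclosed range}).
\end{array}
\end{equation}

\medskip\noindent\emph{Step 4: a stable subspace of a larger space.}
Let $\mathfrak A$ be generated by $I$, the compact operators, all $A_i$, $E_{i,a}$ and $R_i$, the projection $P_V$, and lifts of $u$ and $g$. Choose $\pi$ and $H$ as in Lemma \ref{L6}, regard $\pi$ also as a representation of $[\mathfrak A]$, and write $\widetilde B=B\oplus\pi(B)$.

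Put $V_2=\R(\pi(u))$ and $G=\R(\pi(g))$. Since $G$ is infinite-dimensional, there is an isometry $W:L\to G$ with $\dim(G\ominus WL)=\infty$. Define
\[
Z:=V\oplus V_2\oplus\{(l,Wl):l\in L\}\subseteq X\oplus H.
\]
Then $Z$ is $M_2$-stable for every $\widetilde A_i$, for the following reasons.
\begin{itemize}
\item For $i\notin J$, apply Lemma \ref{L5}(c) to the pair $(\widetilde E_{i,a_i-1},\widetilde E_{i,a_i})$.
\item For $j\in J$ in Case II, \eqref{into} and Lemma \ref{L5}(a), (b) give $Z\ominus K_j\prec\widetilde E_{j,a_j}$ and $Z\succ\widetilde E_{j,a_j-1}$. Apply Lemma \ref{L2}(b).
\item For $j\in J$ with nonclosed range in Case I, we have $\pi(\widehat E_j)=\pi(e_j)$. Put $E=\widehat E_j\oplus\pi(e_j)$. Then \eqref{both}, \eqref{Lrel} and Lemma \ref{L5}(a), (b) give $Z\ominus K_j\prec E$ and $Z\succ E$. Apply Lemma \ref{L2}(b).
\item For $j\in J$ with closed range in Case I, \eqref{both}, \eqref{Lrel} and Lemma \ref{L5}(b) give $Z\succ\widetilde R_j$. Apply Lemma \ref{L2}(c).
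\end{itemize}

\medskip\noindent\emph{Step 5: return to $X$.}
Take $U_m$ from Lemma \ref{L6}(a) with $D=F+\sum_iK_i$, and put $V'=U_m^*Z\supseteq F$. We show that $V'$ is $M_3$-stable for all $A_i$ when $m$ is large.

In the last of the four cases above, $U_mR_jU_m^*\to\widetilde R_j$ in norm. Hence $V'\succ R_j$ with half the previous margin, and Lemma \ref{L2}(c) applies.

In the other three cases, $\widetilde A_i$ is bounded below on $Z\ominus K_i$. For $i\in J$ this follows from the relations in Step 4. For $i\notin J$, we have $v\prec_ce_{i,a_i}$, so Lemma \ref{L5}(a) shows that $\widetilde A_i$ is bounded below on a finite-codimensional subspace of $Z$. A null vector of $\widetilde A_i$ in $Z$ has second component zero, since $V_2\oplus G\prec\pi(e_{i,a_i})$. It therefore lies in $K_i$, which proves the assertion.

The operators $U_mA_iU_m^*$ tend to $\widetilde A_i$ in norm and annihilate $K_i$. By the lower bound just proved, they satisfy \eqref{defstable} on $Z$ with constant $M_2+1$ for large $m$. The size of that lower bound affects only the choice of $m$.

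\medskip\noindent\emph{Step 6: return to finite dimension.}
In Case I, $Z$ is a finite-dimensional extension of $\R(\widetilde P_V)$. Hence $V'$ has class $v$, which is joined to $0$ by a spectral $c$-path.

In Case II, put $Z^+=Z\oplus(G\ominus WL)$. Lemma \ref{L5}(b) gives $Z\succ_{c^2/4}\widetilde E_{i,a_i-1}$ for all $i$. By \eqref{deep} and Lemma \ref{L5}(a), a finite-codimensional subspace of $Z^+$ is $\prec_{c^2/16}\widetilde E_{i,a_i}$ for all $i$. Thus the classes of $V'$ and $U_m^*Z^+$ form a spectral $c^2/16$-step of type $a$. Lemma \ref{L7} joins $[P_{V'}]$ to $u$, and hence to $0$, by a spectral path whose margin depends only on $c$.

In both cases, Lemma \ref{L9} carries $V'$ to a subspace of class $0$ which contains $F$ and is stable for all $A_i$, with a constant depending only on $\omega$. A subspace of class $0$ is finite-dimensional. This proves $(*)$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

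Part (a) will follow from Lemma \ref{L4}. For part (b), we construct a continuum of orthonormal bases that are nearly unrelated, and show that a small offset angle ties a trial space to the singular vectors.

\begin{lemma}\label{L10}
There are a strongly continuous unitary group $\{U_t\}$ on $X$ and an orthonormal basis $\{f_a\}_{a\ge1}$ such that
\[
\sum_{a,b}|\langle U_tf_a,f_b\rangle|^4<\infty\qquad(t\notin\mathbb Z).
\]
\end{lemma}

\begin{proof}
Identify $X$ with $\bigoplus_{m\ge1}\mathbb C^m$, and let $U_t$ act on $\mathbb C^m$ as $\operatorname{diag}(e^{2\pi ijt})_{j=1}^m$. List the discrete Fourier bases of all summands in one sequence. A vector $\varphi$ of this sequence lying in $\mathbb C^m$ satisfies
\[
|\langle U_t\varphi,\varphi\rangle|\le(m|\sin\pi t|)^{-1}.
\]
Partition the sequence inductively into blocks $B_s$ of size $2^s$. The block $B_s$ consists of the first unused vector $\psi_s$ and $2^s-1$ further vectors. These are taken from distinct summands $\mathbb C^m$, with $m\ge2^s$, which contain neither $\psi_s$ nor any vector of an earlier block. Apply the unitary discrete Fourier transform within each block, and call the resulting basis $\{f_a\}$.

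If $f_b$ comes from $B_s$ and $f_a$ from an earlier block, then
\[
|\langle U_tf_a,f_b\rangle|=2^{-s/2}|\langle U_tf_a,\psi_s\rangle|.
\]
By Bessel's inequality, these pairs contribute at most $2^{-s}$ to the sum. The same holds with $a$ and $b$ exchanged. If both vectors come from $B_s$, then $|\langle U_tf_a,f_b\rangle|\le2^{-s}(1+|\sin\pi t|^{-1})$, and these pairs contribute $O(4^{-s})$.
\end{proof}

Define $Df_a=\sigma_af_a$ with $\sigma_a=2^{-a^2}$, and put $T^{(t)}=DU_t$. These operators are compact and injective. They depend continuously on $t$ in norm, since $D$ is compact. For a finite set $S$, let $P^t_S$ be the projection onto the span of $\{U_{-t}f_a:a\in S\}$.

\begin{lemma}\label{L11}
Let $V$ have dimension $d\ge1$, and let $\theta$ be its offset angle for $T^{(t)}$. There is a set $S$ with $|S|\le2d$ such that
\[
\tr(P_VP_S^t)\ge d\cos^2\theta-4.
\]
\end{lemma}

\begin{proof}
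After a unitary change of variables, $t=0$. Put $\Pi=(DP_V)^\dagger D$, $C=\|\Pi\|=1/\cos\theta$ and $P=P_{DV}$. Then $D\Pi=PD$, so the matrices in the basis $\{f_a\}$ satisfy $\sigma_a\Pi_{ab}=P_{ab}\sigma_b$. The numbers $p_a:=P_{aa}=\Pi_{aa}$ lie in $[0,1]$ and have sum $d$. Since $P=P^*=P^2$,
\[
\sum_ap_a(1-p_a)=2\sum_{a>b}|P_{ab}|^2\le2C^2\sum_{a>b}4^{b^2-a^2}\le C^2.
\]
Let $S=\{a:p_a>1/2\}$. Then $|S|\le2d$ and $\sum_{a\notin S}p_a\le2C^2$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
\[
d-2C^2\le\tr(P_S^0\Pi)=\tr(P_S^0P_V\Pi)\le\|P_S^0P_V\|_2\,C\sqrt d.
\]
If $d\ge2C^2$, squaring gives the assertion. Otherwise it is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Enumerate the family and put $A_j=T^{(j)*}T^{(j)}$. Given $X_{n-1}$, let $V$ be spanned by $X_{n-1}$, the kernels of $A_1,\dots,A_n$, and the $n$th vector of an orthonormal basis. Since $\dim V<\infty$, the hypotheses of Lemma \ref{L4} hold for $A_1,\dots,A_n$ with $c=1/2$ when the $\mu_j$ are small. Take $L_0=\{0\}$ and $\varepsilon=1$, and put $X_n=V\oplus L$. By Lemma \ref{L2}(b), $X_n$ is $576\cdot100^j$-stable for $A_j$ whenever $n\ge j$. Hence \eqref{stab} holds for every $T^{(j)}$.

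(b) Fix distinct $t_1,\dots,t_k\in[0,1)$ and put $d_n=\dim X_n$. Let $P_{i,n}=P^{t_i}_{S_{i,n}}$ be given by Lemma \ref{L11} for $V=X_n$. For $i\ne j$, the number $\|P_{i,n}P_{j,n}\|_2^2$ is a sum of at most $4d_n^2$ entries of the fixed array
\[
\bigl(|\langle U_{t_j-t_i}f_a,f_b\rangle|^2\bigr)_{a,b}.
\]
This array is square summable by Lemma \ref{L10}. Removing finitely many entries makes its $\ell^2$ norm as small as we wish. The Cauchy--Schwarz inequality therefore gives $\|P_{i,n}P_{j,n}\|_2^2=o(d_n)$.

Put $B_n=\sum_iP_{i,n}$. Then $\|B_n^2-B_n\|_2=o(\sqrt{d_n})$. Since $x\le1+|x^2-x|$ for $x\ge0$,
\[
d_n\sum_{i=1}^k\cos^2\theta_n(T^{(t_i)})-4k\le\tr(P_{X_n}B_n)\le d_n+\sqrt{d_n}\,\|B_n^2-B_n\|_2=d_n+o(d_n).
\]
This proves \eqref{budget}. Convergence for $T^{(t)}$ makes the $t$th term of \eqref{budget} positive, so it can occur for only countably many $t$. The converse is (a). Finally, applying Theorem \ref{T1} to $k$ members of the family gives $k/C_k^2\le1$.
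\end{proof}

\section{Examples and Remarks}

The first example shows why the two factors of \cite{DD} cannot be handled separately in Theorem \ref{T1}.

\begin{example}\label{E1}
Let $\{f_a\}_{a\geq1}$ be an orthonormal basis and put $x_n=f_{2n}+n^{-1}f_{2n+1}$. Let $N_1$ and $N_2$ be spanned by $\{f_{2n}\}$ and $\{x_n\}$, respectively, and put $T^{(i)}=I-P_{N_i}$. The spaces
\[
X_n=\operatorname{span}\{f_1,\dots,f_{2n-1}\},\qquad X_n'=X_n+\mathbb Cx_n
\]
give two LPAs. The first converges for $T^{(1)}$, whose reducing subspaces it uses. The second arises by adding one vector of $\N(T^{(2)})$, and it converges for $T^{(2)}$. However,
\[
(T^{(1)}P_{X_n'})^\dagger T^{(1)}f_{2n+1}=nx_n,
\]
so the second diverges for $T^{(1)}$. It nevertheless has kernel approximability for $T^{(1)}$, and all its offset angles are zero because $T^{(1)}$ is a projection. In particular, the equivalence hoped for in the conclusions of \cite{DD} fails for infinite-dimensional kernels. For a criterion valid in that case, see \cite[Theorem 17]{Ki}.
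\end{example}

\begin{example}
Let $N_1,\dots,N_k$ be arbitrary subspaces of $X$, and apply Theorem \ref{T1} to $I-P_{N_i}$. We obtain increasing finite-dimensional spaces $X_n$ with dense union such that $\bigcup_n(X_n\cap N_i)$ is dense in $N_i$ and
\[
\dist(x,X_n\cap N_i)\le C_k\dist(x,N_i)\qquad(x\in X_n,\ 1\le i\le k).
\]
Thus the Friedrichs angles between $X_n$ and all the $N_i$ are bounded below in terms of $k$ alone, whatever the relative position of the $N_i$.
\end{example}

\begin{example}
On $L^2(0,\infty)$, consider the Laplace transform, convolution with a Gaussian, and multiplication by a bounded function. The first two are noncompact and have nonclosed range, and the third may have an infinite-dimensional kernel. Theorem \ref{T1} gives one sequence of trial spaces on which all three equations are solved with error at most $C_3$ times that of best approximation.
\end{example}

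\begin{remark}
The offset angles in Theorem \ref{T1} cannot in general be made to tend to zero. By \eqref{budget}, two compact injective operators may already force $\limsup_n\theta_n\ge\pi/4$ for one of them.
\end{remark}

\section{Conclusions}

Seidman's example shows that trial spaces cannot be chosen with no regard to the operator. The results above measure how much they need to depend on it. On a separable complex Hilbert space, the situation is as follows.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Family of operators & Common convergent LPA\\ \hline
$k$ arbitrary bounded operators & exists, with a constant depending only on $k$\\ \hline
countable, compact, finite-dimensional kernels & exists\\ \hline
norm-continuous curve, compact, injective & need not exist\\ \hline
\end{tabular}
\end{center}

Theorem \ref{T1} is an existence theorem. It does not bound $\dim X_n$ or produce finite element spaces, and our upper bound for $C_k$ is far larger than the lower bound $\sqrt k$. We have not decided whether every countable family of bounded operators has a common convergent LPA. That would follow if the constant for the $i$th operator could be made independent of $k$.

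\end{document}
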